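\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{times}

\newcommand{\ind}{{\bf 1}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Log}{\operatorname{Log}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{\bf Converse Theorems for Generalized Coverage Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Makatis and Zazanis define generalized coverage processes by a formula for their finite
dimensional characteristic functions, built from an infinitely divisible exponent $\psi$ and a
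concave distribution function $H$. We find all pairs $(\psi,H)$ for which this formula defines a
process on $\bR$, assuming only that $\psi$ is continuous, $\psi(0)=0$, and $H$ tends to $0$ at the
origin and to $1$ at infinity. Unless the process is Gaussian or constant, both hypotheses are
necessary. Four time points force concavity, but no fixed number of time points forces infinite
divisibility. We then consider any process for which $\bP(X_s\ne X_t)\to0$ as $s\to t$ and the joint
characteristic functions of increments are products of functions of two variables. We show that
its increments are compound Poisson, generated by single jumps and pairs of jumps. No moments or
path regularity are assumed, and the conclusion fails for three variables. This gives a
characterization of marked $M/GI/\infty$ processes, with possibly infinite arrival rate, among
ergodic, stationary, stochastically continuous integer valued processes.

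\vspace{0.2in} \noindent {\small \textsc{Keywords:} Coverage process, Trawl process,
Infinite divisibility, Gauss--Poisson process, $M/GI/\infty$ process}
\end{abstract}

\section{Introduction}

We study the converse of the construction of Generalized Coverage (GCID) processes by Makatis and
Zazanis \cite{MZ}. These stationary processes are specified by
\begin{align}\label{main}
\log\phi_n(\theta_1,\ldots,\theta_n;t_1,\ldots,t_n)
&=\sum_{1\le i\le j\le n}a_{ij}\,\psi(\theta_i+\cdots+\theta_j),\\
a_{ij}&=H(t_j-t_{i-1})-H(t_j-t_i)-H(t_{j+1}-t_{i-1})+H(t_{j+1}-t_i),\notag
\end{align}
where $-\infty=t_0<t_1<\cdots<t_n<t_{n+1}=+\infty$. Theorem 3 of \cite{MZ} states that (\ref{main})
defines a process when $\psi$ is the exponent of an infinitely divisible law and $H$ is a concave
distribution function with $H(0)=0$. The resulting processes are the monotone trawl processes of
Barndorff-Nielsen \cite{BN}. See also Wolpert and Taqqu \cite{WT}.

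The formula, however, is meaningful and consistent without either hypothesis, and for quadratic
$\psi$ it produces Gaussian processes whose $H$ is not concave \cite[Remark 3]{MZ}. Which pairs
$(\psi,H)$ give a process? Uniqueness of the L\'evy--Khintchine representation does not decide this,
because we are not given that the process is infinitely divisible. A characteristic function may
well have a signed L\'evy measure. We refer to Lindner, Pan, and Sato \cite{LPS} for such laws and
to Passeggeri \cite{Passeggeri} for the associated processes.

In section \ref{sec:class} we answer the question for continuous $\psi$ and for $H$ with limits $0$ at
the origin and $1$ at infinity. The Gaussian and constant processes are the only ones outside the
GCID class. Infinite divisibility is forced by a structural feature of (\ref{main}): increments
interact only in pairs. In section \ref{sec:pair} we assume only this feature, together with
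$\bP(X_s\ne X_t)\to0$ as $s\to t$, and obtain a second order version of L\'evy's theorem on processes
with independent increments. Section \ref{sec:ex} contains examples showing that these results are sharp in
several respects.

\section{The increments of a generalized coverage process and a reweighting estimate}

By a {\em pair} $(\psi,H)$ we mean a continuous function $\psi:\bR\to\bC$ with $\psi(0)=0$ and a
function $H:[0,\infty]\to\bR$ with
\[
H(0)=\lim_{t\downarrow0}H(t)=0,\qquad H(\infty)=\lim_{t\to\infty}H(t)=1 .
\]
\begin{definition}
A pair is {\em $n$-admissible} if $\phi_n$ in (\ref{main}) is a characteristic function for all
$t_1<\cdots<t_n$. It is {\em admissible} if it is $n$-admissible for every $n$.
\end{definition}

Intervals are open on the left and closed on the right, and $I<J$ means that $I$ lies to the left of
$J$. For $I=(s,t]<J=(u,v]$, possibly unbounded, set
\[
a(I,J)=H(u-s)-H(u-t)-H(v-s)+H(v-t).
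\]
This is additive in each interval. With $I_k=(t_k,t_{k+1}]$, formula (\ref{main}) reads
\begin{equation}\label{cells}
\log\phi_n=\sum_{0\le k<l\le n}a(I_k,I_l)\,\psi(\theta_{k+1}+\cdots+\theta_l).
\end{equation}
By additivity, setting $\theta_k=0$ removes $t_k$ from the formula. Hence an $n$-admissible pair is
$m$-admissible for $m<n$, and an admissible pair defines a stationary process $\{X_t;t\in\bR\}$.
Write $X(I)=X_t-X_s$ for $I=(s,t]$, and
\[
\psi_s(\theta)=\psi(\theta)+\psi(-\theta),\qquad
b(\theta,\eta)=\psi(\theta-\eta)-\psi(\theta)-\psi(-\eta).
\]

\begin{lemma}\label{le:incr}
If $(\psi,H)$ is $2m$-admissible and $J_1<\cdots<J_m$ are bounded intervals, then
\begin{equation}\label{incr}
\bE\, e^{i\sum_k\theta_kX(J_k)}
=\exp\Big\{\sum_kH(|J_k|)\,\psi_s(\theta_k)+\sum_{k<l}a(J_k,J_l)\,b(\theta_k,\theta_l)\Big\}.
\end{equation}
\end{lemma}
\begin{proof}
Let $t_1<\cdots<t_n$ be the end points of the intervals. Let $f_k$ be the coefficient of $X(I_k)$ on
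the left of (\ref{incr}), with $f_0=f_n=0$. The coefficient of $X_{t_j}$ is $f_{j-1}-f_j$, so
(\ref{cells}) becomes $\sum_{k<l}a(I_k,I_l)\psi(f_k-f_l)$. Substitute
$\psi(f_k-f_l)=\psi(f_k)+\psi(-f_l)+b(f_k,f_l)$. The function $b$ vanishes when either argument is
zero, and for bounded $I_k$ additivity gives
\begin{equation}\label{rows}
\sum_{l>k}a(I_k,I_l)=\sum_{l<k}a(I_l,I_k)=H(|I_k|).
\end{equation}
This yields (\ref{incr}).
\end{proof}

Our main tool is to reweight the probability measure by a product of nonnegative functions of many
small increments. A {\em weight} is a function $w\ge0$ on $\bR$ with $w(0)=1$ and
$w(y)=\int e^{i\eta y}\hat w(d\eta)$ for a finite complex measure $\hat w$. The hat has the same
meaning for other functions, and the norm of a measure is its total variation. The next Lemma,
proved in the Appendix, gives the effect of reweighting with an error that does not grow with the
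number of factors.

\begin{lemma}\label{le:tilt}
Let $(\xi_0,\ldots,\xi_n)$ have characteristic function
\[
\exp\Big\{\sum_kU_k(\theta_k)+\sum_{k<l}U_{kl}(\theta_k,\theta_l)\Big\},
\]
where the $U$'s are continuous and vanish when an argument is zero. Put
$U_{lk}(\eta,\theta)=U_{kl}(\theta,\eta)$. Let $D\ni0$ be a closed interval, possibly $\bR$, and write
$\|U_{kl}(\theta,\cdot)\|=\sup_{\eta\in D}|U_{kl}(\theta,\eta)|$. Let $w_1,\ldots,w_n$ be weights with
$\hat w_k$ carried by $D$ and $\|\hat w_k\|\le M$. Suppose that
\begin{equation}\label{small}
|U_k(\theta)|+\sum_{0\le l\le n,\;l\ne k}\|U_{kl}(\theta,\cdot)\|\le\varepsilon\le\frac1{16M^2}
\qquad\text{for }1\le k\le n,\ \theta\in D .
\end{equation}
Then $W=\prod_{k=1}^nw_k(\xi_k)$ has $\bE W>0$ and, for $\theta\in D$,
\begin{equation}\label{tilt}
\frac{\bE[We^{i\theta\xi_0}]}{\bE W}
=\exp\Big\{U_0(\theta)+\sum_{l=1}^n\int U_{0l}(\theta,\eta)\,\hat w_l(d\eta)+R(\theta)\Big\},
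\end{equation}
where $|R(\theta)|\le16M^3\varepsilon\sum_{l=1}^n\|U_{0l}(\theta,\cdot)\|$.
\end{lemma}

The left hand side of (\ref{tilt}) is a characteristic function, because $W\ge0$.

\section{Admissible exponents and correlation structure functions}\label{sec:class}

The following Lemma will separate the Gaussian case from the others. Its proof, a comparison of
tails, is also given in the Appendix.

\begin{lemma}\label{le:tail}
Let $\Psi$ be the exponent of a symmetric infinitely divisible law with nonzero L\'evy measure, and
let $0<\alpha<c$. Then $\exp\{c\Psi(\theta)+c\Psi(\eta)-\alpha\Psi(\theta-\eta)\}$ is not a
characteristic function on $\bR^2$.
\end{lemma}

\begin{theorem}\label{th:class}
A pair $(\psi,H)$ is admissible if and only if at least one of the following holds.
\begin{itemize}
\item[(a)] $\psi(\theta)=i\beta\theta$ for some real $\beta$.
\item[(b)] $\psi(\theta)=i\beta\theta-\frac12\sigma^2\theta^2$ with $\beta$ real and $\sigma>0$, and
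$1-H(|t|)$ is positive definite.
\item[(c)] $\psi$ is the exponent of an infinitely divisible law and $H$ is concave.
\end{itemize}
If $\psi$ is not of the form in (a) or (b), then $4$-admissibility already implies that $H$ is concave.
\end{theorem}

\begin{remark}
The condition $H(0+)=0$ cannot be dropped. The function $H(t)=\ind(t>0)$ gives independent random
variables, and then $e^\psi$ can be any characteristic function without zeros.
\end{remark}

\begin{proof}
Condition (c) is sufficient by \cite[Theorem 3]{MZ}. If
$\psi(\theta)=i\beta\theta-\frac12\sigma^2\theta^2$ with $\sigma\ge0$, the identity
$a((-\infty,t_j],(t_k,\infty))=1-H(t_k-t_j)$, $j\le k$, turns (\ref{cells}) into
\[
i\beta\sum_j\theta_j-\frac{\sigma^2}2\sum_{j,k}\theta_j\theta_k\big[1-H(|t_j-t_k|)\big],
\]
as in \cite[Remark 3]{MZ}. This settles all such $\psi$. From now on $\psi$ is not of this form.

\paragraph{Part 1. Concavity.}
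Suppose that the pair is $4$-admissible. Since $e^\psi$ is a nondegenerate characteristic function,
$\psi(-\theta)=\overline{\psi(\theta)}$ and $\psi_s=2\re\psi$ is negative at some point $\theta$.
By (\ref{incr}), $e^{H(h)\psi_s}$ is the characteristic function of $X_h-X_0$. Thus $H\ge0$ and, for
$0\le s<t$,
\[
\big|e^{H(t)\psi_s(\theta)}-e^{H(s)\psi_s(\theta)}\big|
\le\bE\big|e^{i\theta(X_t-X_s)}-1\big|\le\big(2-2e^{H(t-s)\psi_s(\theta)}\big)^{1/2}.
\]
So $H$ is continuous and takes every value in $(0,1)$. It follows that $\psi_s$ is the exponent of a
symmetric infinitely divisible law,
\begin{equation}\label{sym}
\psi_s(\theta)=-\sigma^2\theta^2+\int(\cos\theta x-1)\,\nu(dx).
\end{equation}
If $\nu$ were zero, Cram\'er's theorem on the factors of a normal law would make $e^\psi$ normal.
Hence $\nu\ne0$.

Suppose that $a(I,J)=-\alpha<0$ for some bounded $I<J$. By (\ref{incr}), the squared modulus of the
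characteristic function of $(X(I),X(J))$ is the exponential of
\[
\big(2H(|I|)+\alpha\big)\psi_s(\theta)+\big(2H(|J|)+\alpha\big)\psi_s(\eta)-\alpha\psi_s(\theta-\eta).
\]
This squared modulus is a characteristic function, and it remains one when the first two coefficients
are raised to a common value $c>\alpha$. That contradicts Lemma \ref{le:tail}. Therefore
$a(I,J)\ge0$. The choice $I=(0,h]$, $J=(t+h,t+2h]$ gives $2H(t+h)\ge H(t)+H(t+2h)$ for $t\ge0$, and
the continuous function $H$ is concave.

\paragraph{Part 2. Reweighting the future.}
Suppose now that the pair is admissible. By Part 1, $H$ is concave, nondecreasing and positive on
$(0,\infty)$, and all the numbers $a(I,J)$ are nonnegative. Let $w$ be a weight with $\hat w$ of
compact support. Take $I=(-h,0]$ and divide $J=(0,T]$ into intervals $J_1,\ldots,J_n$ of length $T/n$.

Apply Lemma \ref{le:tilt} with $\xi_0=X(I)$, $\xi_l=X(J_l)$, $w_l=w$, and any compact symmetric $D$
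containing the support of $\hat w$. By (\ref{incr}) and (\ref{rows}), condition (\ref{small}) holds
for large $n$ with $\varepsilon=C_DH(T/n)$, and $\sum_l\|U_{0l}(\theta,\cdot)\|\le C_DH(h)$. Here $C_D$
depends only on $\psi$ and $D$. As $n\to\infty$, the characteristic functions (\ref{tilt}) therefore
converge pointwise to
\[
\exp\Big\{H(h)\psi_s(\theta)+a(I,J)\int b(\theta,\eta)\,\hat w(d\eta)\Big\}.
\]
As $T\to\infty$ we have $a(I,J)=H(h)+H(T)-H(T+h)\to H(h)$. By the continuity theorem
$e^{H(h)\psi_w}$ is a characteristic function for every $h>0$, where
\[
\psi_w(\theta)=\psi(-\theta)+\int\big[\psi(\theta-\eta)-\psi(-\eta)\big]\,\hat w(d\eta).
\]

For functions $g$ with $\hat g$ of compact support write $\Lambda(g)=\int\psi\,d\hat g$ and
$\check g(x)=g(-x)$. Let $u\ge0$ be a trigonometric polynomial, with arbitrary real frequencies, such
that $u(0)=0$. The integral $\int e^{H(h)\psi_w}d\hat u$ is an expectation of $u$, hence nonnegative,
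and $\hat u$ has total mass zero. Dividing by $H(h)$ and letting $h\downarrow0$ gives
$\int\psi_w\,d\hat u\ge0$, that is,
\begin{equation}\label{key}
\Lambda(\check u)+\Lambda(u\check w)\ge0 .
\end{equation}

\paragraph{Part 3. Infinite divisibility.}
We choose $w$ so that the second term of (\ref{key}) involves only $\psi_s$. Assume first that
$u''(0)>0$ and put
\[
w(x)=\frac{2u(x)}{u''(0)\,x^2}\Big(\frac{\sin Nx}{Nx}\Big)^2 .
\]
Since $u(x)/x^2=\int_0^1(1-s)u''(sx)\,ds$, this is a weight and $\hat w$ has compact support. The
function $g=u\check w$ is even, with $g(0)=0$ and $g''(0)=u''(0)$. Thus (\ref{sym}) gives
\[
\Lambda(g)=\frac12\int\psi_s\,d\hat g=\frac12\sigma^2u''(0)+\frac12\int u\check w\,d\nu .
\]
As $N\to\infty$, $\check w$ stays bounded and tends to zero away from the origin. Since $u$ is
$\nu$-integrable, the last integral tends to zero, and (\ref{key}) yields
\begin{equation}\label{cpd}
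\Lambda(\check u)+\tfrac12\sigma^2u''(0)\ge0 .
\end{equation}
Adding a small multiple of $1-\cos x$ to $u$ removes the restriction $u''(0)>0$.

Apply (\ref{cpd}) with $\check u(x)=|\sum_jc_je^{i\theta_jx}|^2$, where $\sum_jc_j=0$. It says that
the continuous Hermitian function $\tilde\psi(\theta)=\psi(\theta)-\frac12\sigma^2\theta^2$ satisfies
$\sum_{j,k}c_j\bar c_k\tilde\psi(\theta_j-\theta_k)\ge0$. By Schoenberg's theorem
\cite[Chapter 1]{Applebaum}, $\tilde\psi$ is the exponent of an infinitely divisible law. By
(\ref{sym}) its Gaussian part has variance
$-2\lim_{\theta\to\infty}\re\tilde\psi(\theta)/\theta^2=2\sigma^2$. Reducing this variance to
$\sigma^2$ gives a L\'evy--Khintchine representation of $\psi$, and (c) holds.
\end{proof}

\section{Processes with pairwise interacting increments. A characterization of marked
$M/GI/\infty$ processes}\label{sec:pair}

In this section we keep only one property of (\ref{incr}), which mentions neither $\psi$ nor $H$.

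\begin{definition}
A real valued process $\{X_t;t\in\bR\}$ has {\em pairwise interacting increments} if, for all
$n\ge2$ and disjoint bounded intervals $I_1,\ldots,I_n$, the characteristic function of
$(X(I_1),\ldots,X(I_n))$ has the form $\prod_{k<l}F_{kl}(\theta_k,\theta_l)$ for some functions $F_{kl}$.
\end{definition}

Random vectors whose characteristic function is a product of functions of at most $k$ variables were
introduced by Kagan \cite{Kagan} in connection with the Darmois--Skitovich theorem. For increments,
$k=1$ means independence, and by L\'evy's theorem a stochastically continuous process with independent
increments has infinitely divisible increments \cite[Theorem 9.1]{Sato}. The closest result for $k=2$
concerns point processes. Newman \cite{Newman} and Milne and Westcott \cite{MW72} show that a
point process whose generating functional has a quadratic logarithm, a {\em Gauss--Poisson process},
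is a Poisson system of single points and pairs. See also Daley and Vere-Jones \cite[Section 6.3]{DVJ}.
We also mention Wolpert and Brown \cite{WB}, who classify reversible integer valued Markov
processes, but with infinite divisibility as a hypothesis.

We borrow from the Gauss--Poisson theory the idea of finding signs by making the argument of a
generating functional very large or very small. In our setting, however, there need not be a locally
finite point process of jumps. Indeed, GCID processes with compound Poisson marginals need not
have c\`adl\`ag versions (see Grahovac, Kevei, and Sauri \cite{GKS}).

\subsection{A L\'evy--Khintchine formula of second order}

We assume that
\begin{equation}\label{C}
\bP(X_s\ne X_t)\to0\quad\text{as }s\to t,\text{ for every }t\in\bR .
\end{equation}
For integer valued processes this is stochastic continuity. It also holds for every GCID process with
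compound Poisson marginals. Put $\bR_*=\bR\setminus\{0\}$ and let $\mu^-$ denote the negative part of a
signed measure $\mu$.

\begin{lemma}\label{le:sign}
(i) Let $\mu$ be a signed measure on $\bR_*$ with $\|\mu\|\le1$. If
$\exp\int(e^{i\theta x}-1)\mu(dx)$ is a characteristic function, then $\|\mu^-\|\le\|\mu\|^2$.

(ii) Let $\rho_{I'}$ be finite signed measures on $\bR_*$, indexed by the subintervals of a bounded
interval $I$, with $\rho_I\ge\sum_k\rho_{I_k}$ for every finite partition of $I$ into intervals. Suppose
that, for each $\varepsilon>0$, $\|\rho_{I'}^-\|\le\varepsilon\|\rho_{I'}\|$ whenever $|I'|$ is
sufficiently small. Then $\rho_I\ge0$.
\end{lemma}
\begin{proof}
(i) The measure $\delta_0+\mu+\sum_{j\ge2}\mu^{*j}/j!$ is nonnegative, and the sum has norm at most
$e^{\|\mu\|}-1-\|\mu\|\le\|\mu\|^2$.

(ii) Use $\|\rho\|=\rho(\bR_*)+2\|\rho^-\|$. For $\varepsilon<1/2$ and a fine partition,
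\[
\|\rho_I^-\|\le\sum_k\|\rho_{I_k}^-\|\le\frac{\varepsilon}{1-2\varepsilon}\sum_k\rho_{I_k}(\bR_*)
\le\frac{\varepsilon}{1-2\varepsilon}\,\rho_I(\bR_*).
\]
Now let $\varepsilon\downarrow0$.
\end{proof}

On the space $\{(s,t,x,y):s<t,\ x,y\in\bR_*\}$ define $Z_I=x\ind_I(s)+y\ind_I(t)$. This is the
increment over $I$ of the path that jumps by $x$ at time $s$ and by $y$ at time $t$.

\begin{theorem}\label{th:pair}
Suppose that $\{X_t;t\in\bR\}$ satisfies (\ref{C}). It has pairwise interacting increments if and
only if there are nonnegative measures $\Pi_1$ on $\bR\times\bR_*$ and $\Pi_2$ on the above space, with
$\Pi_1(I\times\bR_*)+\Pi_2\{Z_I\ne0\}<\infty$ for bounded intervals $I$, such that
\begin{equation}\label{LK}
\bE\,e^{i\sum_k\theta_kX(I_k)}=\exp\Big\{\sum_k\int(e^{i\theta_kx}-1)\,\Pi_1(I_k\times dx)
+\int\big(e^{i\sum_k\theta_kZ_{I_k}}-1\big)\,d\Pi_2\Big\}
\end{equation}
for all disjoint bounded intervals $I_1,\ldots,I_n$. The two measures are unique. In particular the
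increments are jointly compound Poisson.
\end{theorem}

\begin{proof}
At most two of the $Z_{I_k}$ are nonzero at any point, so
\begin{equation}\label{two}
e^{i\sum_k\theta_kZ_{I_k}}-1=\sum_k\big(e^{i\theta_kZ_{I_k}}-1\big)
+\sum_{k<l}\big(e^{i\theta_kZ_{I_k}}-1\big)\big(e^{i\theta_lZ_{I_l}}-1\big).
\end{equation}
Hence (\ref{LK}) implies that increments interact pairwise. For two intervals $I<J$ the mixed term
determines $\Pi_2(I\times J\times\cdot)$. So $\Pi_2$ is unique, and then so is $\Pi_1$. We split the
proof of necessity into five parts.

\paragraph{Part 1. Signed measures.}
Put $p_I=\sup_{I'\subset I}\bP(X(I')\ne0)$, the supremum being over subintervals. Since
$\bP(X_s\ne X_t)$ satisfies the triangle inequality, (\ref{C}) and compactness show that $p_I\to0$ as
$|I|\to0$, uniformly for $I$ in a bounded set. Call a bounded interval $I$ {\em short} if
$p_I\le p_0$, where $p_0\le1/8$ is an absolute constant chosen in Part 2.

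A law with mass $q\le1/4$ away from the origin is within distance $2q$ of $\delta_0$. The logarithmic
series, in convolution powers, shows that the principal logarithm of its characteristic function is
the Fourier transform of a signed measure of total mass zero and norm at most $4q$. Let $I,J$ be
disjoint short intervals, and let $\phi_I,\phi_{IJ}$ be the characteristic functions of $X(I)$ and
$(X(I),X(J))$. We obtain finite signed measures $\mu_I$ on $\bR_*$ and $\nu_{IJ}$ on $\bR_*^2$ such that
\begin{align*}
U_I(\theta)&:=\Log\phi_I(\theta)=\int(e^{i\theta x}-1)\,\mu_I(dx),\\
U_{IJ}(\theta,\eta)&:=\Log\phi_{IJ}(\theta,\eta)-U_I(\theta)-U_J(\eta)
=\int(e^{i\theta x}-1)(e^{i\eta y}-1)\,\nu_{IJ}(dx,dy).
\end{align*}
Since $|\phi_{IJ}(\theta,\eta)-\phi_I(\theta)|\le2p_J$ and $\Log$ is $2$-Lipschitz on $|z-1|\le1/2$,
\begin{equation}\label{bounds}
\|\mu_I\|\le4p_I,\qquad|U_I|\le4p_I,\qquad|U_{IJ}|\le8\min(p_I,p_J).
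\end{equation}

For disjoint short $I_1,\ldots,I_n$, normalize the factors so that $F_{kl}(0,0)=1$. Setting all but
one or two variables equal to zero gives
\[
\phi_{I_k}(\theta)=\prod_{l>k}F_{kl}(\theta,0)\prod_{l<k}F_{lk}(0,\theta)\ne0,\qquad
e^{U_{I_kI_l}(\theta,\eta)}=\frac{F_{kl}(\theta,\eta)}{F_{kl}(\theta,0)F_{kl}(0,\eta)} .
\]
Therefore
\begin{equation}\label{fact}
\bE\,e^{i\sum_k\theta_kX(I_k)}=\exp\Big\{\sum_kU_{I_k}(\theta_k)
+\sum_{k<l}U_{I_kI_l}(\theta_k,\theta_l)\Big\}.
\end{equation}
Let the $I_k$ partition a short interval $I$, and let $J$ be short and disjoint from $I$. Apply
(\ref{fact}) to $I_1,\ldots,I_n,J$ with equal variables for the $I_k$. Continuous logarithms are
unique, so
\begin{equation}\label{add}
U_{IJ}=\sum_kU_{I_kJ},\qquad
U_I(\theta)=\sum_kU_{I_k}(\theta)+\sum_{k<l}U_{I_kI_l}(\theta,\theta).
\end{equation}
In particular $\nu_{IJ}$ is additive in each interval.

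\paragraph{Part 2. The interactions are summable.}
We claim that, for disjoint intervals $I_0,\ldots,I_n$ with all $p_{I_k}\le p\le p_0$,
\begin{equation}\label{sum}
\sum_{l\ne k}\sup_{\eta\in\bR}|U_{I_kI_l}(\theta,\eta)|\le200p\qquad\text{for all }k\text{ and }\theta .
\end{equation}
We argue by induction on $n$. The case $n=1$ is in (\ref{bounds}). For larger $n$, omit one term of
the sum and use the induction hypothesis and (\ref{bounds}). This bounds every sum in (\ref{sum}) by
$208p$. So Lemma \ref{le:tilt} applies with $D=\bR$, $M=2$ and $\varepsilon=212p$, provided that
$212p_0\le1/64$. By relabelling, it suffices to improve the bound for $k=0$.

Fix reals $\eta_l$ and signs $\epsilon_l$. Let either $v_l(y)=\frac12\epsilon_l(\cos\eta_ly-1)$ for all
$l$, or $v_l(y)=\frac12\epsilon_l\sin\eta_ly$ for all $l$. Then $1\pm v_l$ are weights with
measures of norm at most $2$. Put
\[
G(\theta)=\sum_{l=1}^n\int U_{I_0I_l}(\theta,\eta)\,\hat v_l(d\eta),\qquad\text{so that }|G|\le208p .
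\]
Using the weights $1+v_l$, and then the weights $1-v_l$, we obtain from (\ref{tilt}) two
characteristic functions
\[
\chi^\pm=1+U_{I_0}\pm G+E^\pm,\qquad\sup_\theta|E^\pm(\theta)|\le Cp^2,
\]
where $C$ is an absolute constant. We fix $p_0$ so that in addition $Cp_0\le1$. Then
\[
\re(1-\chi^+)\le\re(2-\chi^+-\chi^-)\le10p .
\]
Averaging over $\theta\in[-N,N]$ and letting $N\to\infty$, we see that the law of $\chi^+$ has mass at
most $10p$ away from the origin. Hence $|1-\chi^+|\le20p$ and $|G|\le25p$.

This holds for every choice of signs. Treating real and imaginary parts separately, the moduli of the
terms of $G(\theta)$ have sum at most $50p$, for either choice of the $v_l$. Since
$e^{i\eta y}-1=(\cos\eta y-1)+i\sin\eta y$, we get $\sum_l|U_{I_0I_l}(\theta,\eta_l)|\le200p$. The
$\eta_l$ were arbitrary, so (\ref{sum}) follows.

\paragraph{Part 3. The measures $\nu_{IJ}$ are nonnegative.}
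Let $I,J_1,\ldots,J_r$ be disjoint short intervals and let $w$ be a weight. Divide the $J_j$ into
intervals $J'$ with $p_{J'}\le p$, and give each of them the weight $w$. By (\ref{bounds}) and
(\ref{sum}), Lemma \ref{le:tilt} applies to $\xi_0=X(I)$ with $\varepsilon=212p$ when $p$ is small,
and $|R|\le16\|\hat w\|^3\varepsilon\cdot200p_0$. Let $p\to0$ and use (\ref{add}). We find that
$\exp\int(e^{i\theta x}-1)\mu^w(dx)$ is a characteristic function, where
\begin{equation}\label{muw}
\mu^w(dx)=\mu_I(dx)+\sum_j\int_{y\in\bR_*}(w(y)-1)\,\nu_{IJ_j}(dx,dy).
\end{equation}

Fix a short $J$ and a smooth $v\ge0$ with compact support in $\bR_*$. The measure
$\rho_I(dx)=\int v(y)\nu_{IJ}(dx,dy)$ is additive in $I$. For $r=1$ and $w=1+\lambda v$,
$\lambda\ge0$, we have $\mu^w=\mu_I+\lambda\rho_I$. Given $0<\delta\le1/2$, let $I$ be so small that
$\|\mu_I\|\le\delta^2$. If $\rho_I\ne0$, choose $\lambda=\delta/\|\rho_I\|$. Lemma \ref{le:sign}(i) gives
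\[
\lambda\|\rho_I^-\|\le\|(\mu^w)^-\|+\|\mu_I\|\le(\delta+\delta^2)^2+\delta^2\le4\delta^2 .
\]
Thus $\|\rho_I^-\|\le4\delta\|\rho_I\|$. By Lemma \ref{le:sign}(ii), $\rho_I\ge0$ for every short $I$
disjoint from $J$. Since $v$ was arbitrary, $\nu_{IJ}\ge0$.

The total mass of $\nu_{IJ}$ is the limit of the averages of $U_{IJ}$ over $[-N,N]^2$, so it is at most
$8\min(p_I,p_J)$. Being nonnegative, additive and continuous in the intervals, the measures
$\nu_{IJ}$ determine by the usual Stieltjes construction a measure $\Pi_2$ with
$\Pi_2(I\times J\times\cdot)=\nu_{IJ}$ for short $I<J$.

\paragraph{Part 4. The remaining jump measure is nonnegative.}
Fix a bounded interval $K$. For short $I\subset K$, partition $K\setminus I$ into short intervals $J_j$
and put
\[
\tau_I=\mu_I-\sum_j\nu_{IJ_j}(\cdot\times\bR_*).
\]
This does not depend on the partition. With $w(y)=e^{-N|y|}$ in (\ref{muw}), $\mu^w\to\tau_I$ in norm
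as $N\to\infty$. So $\exp\int(e^{i\theta x}-1)\tau_I(dx)$ is a characteristic function. Averaging
(\ref{sum}) over both variables, for a fine partition, gives $\sum_j\nu_{IJ_j}(\bR_*^2)\le200p_I$. Hence
$\|\tau_I\|\le204p_I$, and Lemma \ref{le:sign}(i) yields $\|\tau_I^-\|\le204p_I\|\tau_I\|$.

Let $S\nu$ be the image of $\nu$ under $(x,y)\mapsto x+y$, restricted to $\bR_*$. For a partition
$\{I_k\}$ of $I$, equations (\ref{add}) give
\begin{equation}\label{super}
\tau_I=\sum_k\tau_{I_k}+\sum_{k<l}S\nu_{I_kI_l}.
\end{equation}
The last sum is nonnegative by Part 3. Lemma \ref{le:sign}(ii) now shows that $\tau_I\ge0$ for all
short $I\subset K$.

\paragraph{Part 5. Conclusion.}
By (\ref{super}),
\[
\mu_I\ge\sum_j\nu_{IJ_j}(\cdot\times\bR_*)+\sum_{k<l}S\nu_{I_kI_l}.
\]
Let $K$ increase to $\bR$ and refine the partition of $I$ so that its mesh tends to zero. The right
hand side increases to $\pi_I$, the image of $\Pi_2$ under $Z_I$ restricted to $\bR_*$. Thus $\pi_I$ is
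finite and $\omega_I:=\mu_I-\pi_I\ge0$. Integrating (\ref{two}) and comparing with (\ref{fact}) gives
(\ref{LK}) for short intervals, with $\omega_{I_k}$ in place of $\Pi_1(I_k\times\cdot)$. Applied to a
partition of a short interval with equal $\theta_k$, this identity shows that $\omega_I$ is additive.
Since $\|\omega_I\|\le4p_I$, there is a measure $\Pi_1$ with $\Pi_1(I\times\cdot)=\omega_I$. Every
bounded interval is a finite union of short ones, so (\ref{LK}) holds in general.
\end{proof}

\begin{remark}
Every Gaussian process has pairwise interacting increments, so (\ref{LK}) can fail without (\ref{C}).
We do not know whether pairwise interaction and ordinary stochastic continuity imply infinite
divisibility of the increments of every real valued process. Theorem \ref{th:class} proves this
for processes of the form (\ref{main}).
\end{remark}

\subsection{The stationary integer valued case}

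\begin{corollary}\label{co:mg}
Let $\{X_t;t\in\bR\}$ be integer valued, stationary, ergodic and stochastically continuous. It has
pairwise interacting increments if and only if it has the finite dimensional distributions of
\[
c+\sum_{x\in\bZ\setminus\{0\}}x\,Y^{(x)}_t ,
\]
where $c\in\bZ$ and the $Y^{(x)}$ are independent GCID processes with exponents
$\rho_x(e^{i\theta}-1)$, concave structure functions $H_x$, and $\sum_x\rho_x<\infty$.
\end{corollary}

This is the marked $M/GI/\infty$ process of \cite[Section 4.2]{MZ}, except that service times may
depend on the marks and the arrival rate may be infinite.

\begin{proof}
Sufficiency follows from Lemma \ref{le:incr}. Conversely, apply Theorem \ref{th:pair}. By construction
$\Pi_1$ and $\Pi_2$ charge only integer jumps, and by uniqueness they are invariant under time shifts.
Let
\[
m(T)=\Pi_1((0,T]\times\bR_*)+\Pi_2\{Z_{(0,T]}\ne0\},
\]
the mass of the L\'evy measure of $X_T-X_0$. By stationarity there is $\alpha>0$ such that
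$|\bE e^{i\theta(X_T-X_0)}|\ge1/2$ for all $T$ and $|\theta|\le\alpha$. Taking logarithms and averaging
over these $\theta$ gives
\[
m(T)\,\inf_{z\ge1}\Big(1-\frac{\sin\alpha z}{\alpha z}\Big)\le\log2 .
\]
So $m$ is bounded. Shift invariance then forces $\Pi_1=0$ and $\Pi_2\{x+y\ne0\}=0$.

With $t=s+\ell$, the part of $\Pi_2$ with jumps $(x,-x)$ has the form $ds\,G_x(d\ell)$, and
$m(T)=2\sum_x\int\min(\ell,T)G_x(d\ell)$. Hence the numbers $\rho_x=\int\ell\,G_x(d\ell)$ are summable.
Let $Y^{(x)}_t$ count the intervals $[s,s+\ell)$ that cover $t$, for independent Poisson processes
with mean measures $ds\,G_x(d\ell)$. If $\rho_x>0$, the mean number of intervals that start in $I$ and
end in $J$ is $\rho_xa(I,J)$, computed with the concave function
$H_x(t)=\rho_x^{-1}\int\min(\ell,t)G_x(d\ell)$. So $Y^{(x)}$ is the stated GCID process. The sum
$Y=\sum_xxY^{(x)}$ is stationary and ergodic, being a factor of a Poisson process under time shifts.
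By (\ref{LK}) its increments have the same law as those of $X$.

Finally, take measurable versions and let $m_X$ be the lowest median of $X_0$. By the ergodic
theorem, $m_X-X_0$ is the least integer $z$ with
$\lim_{T\to\infty}T^{-1}\int_0^T\ind(X_t-X_0\le z)\,dt\ge1/2$. Thus $X-m_X$ is a function of the increments
of $X$, and $Y-m_Y$ is the same function of the increments of $Y$. Take $c=m_X-m_Y$.
\end{proof}

\section{Examples}\label{sec:ex}

We first show that four is the least number of time points that forces concavity.

\begin{example}
For $n=3$, with $p=t_2-t_1$ and $q=t_3-t_2$, the coefficients in (\ref{main}) are
\[
H(p),\quad H(q),\quad H(p+q)-H(p),\quad H(p+q)-H(q),\quad H(p)+H(q)-H(p+q),\quad1-H(p+q).
\]
They are nonnegative if $H$ is nondecreasing and subadditive. Such an $H$ is therefore $3$-admissible
with every infinitely divisible exponent. An instance that is not concave is the piecewise linear
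function with values $0,\frac12,\frac12,1$ at $t=0,1,2,3$, equal to $1$ thereafter.
\end{example}

In contrast, the passage to arbitrarily many time points in Part 2 of the proof of Theorem
\ref{th:class} is unavoidable, even for the Ornstein--Uhlenbeck correlation structure.

\begin{proposition}\label{pr:non}
Let $H(t)=1-e^{-t}$. For every $n$ there is an $n$-admissible pair $(\psi,H)$ such that the
characteristic function $e^\psi$ is not infinitely divisible.
\end{proposition}
\begin{proof}
Let $\nu_0$ have mass $x^{-2}$ at each $x\in\bZ\setminus\{0,1\}$, and put
\[
\psi_0(\theta)=\int(e^{i\theta x}-1)\,\nu_0(dx),\qquad
\psi(\theta)=\psi_0(\theta)-\epsilon(e^{i\theta}-1),\quad\epsilon>0 .
\]
The Fourier coefficient of $\psi$ at $1$ is negative, so $\psi$ is not an infinitely divisible exponent.

For $0<a\le1$ let $q_a$ be the probability mass function with exponent $a\psi_0$. We have
$\nu_0^{*j}\{x\}\le C^j/(1+x^2)$, and $1=2+(-1)$ is a sum of two atoms of $\nu_0$. So, within absolute
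constant factors, $q_a(x)$ equals $1$ at $x=0$, $a^2$ at $x=1$, and $ax^{-2}$ elsewhere. Consequently
\begin{equation}\label{shift}
q_a*\delta_{-1}\le Ca^{-1}q_a,\qquad q_a*\delta_1\le Ca^{-2}q_a .
\end{equation}

Fix $t_1<\cdots<t_n$. For $0\le k<l\le n$ write
\[
c_{kl}=a(I_k,I_l)=H(|I_k|)\,e^{-(t_l-t_{k+1})}H(|I_l|).
\]
Let $\mathbf u_{kl}\in\bZ^n$ be the indicator vector of $\{k+1,\ldots,l\}$, with $\mathbf u_{kk}=0$. The law
$P$ corresponding to $(\psi_0,H)$ is that of $\sum_{k<l}N_{kl}\mathbf u_{kl}$, where the $N_{kl}$ are
independent with laws $q_{c_{kl}}$. By (\ref{shift}), translation by $-\mathbf u_{kl}$ multiplies $P$ by at
most $C/c_{kl}$, and translation by $\mathbf u_{kl}$ multiplies it by at most $C/c_{kl}^2$.

Call $I_j$ long if $|I_j|\ge1$. In particular $I_0$ and $I_n$ are long. Given $k<l$, let $k'\le k$ and
$l'\ge l$ be the nearest indices of long intervals. Then
\[
\mathbf u_{kl}=\mathbf u_{k'l'}-\mathbf u_{k'k}-\mathbf u_{ll'} .
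\]
The vector $\mathbf u_{k'l'}$ is a sum of at most $n$ vectors $\mathbf u_{jj'}$ for consecutive long
intervals, and for these $c_{jj'}\ge e^{-n}/4$. Also $c_{k'k}\ge e^{-n}H(|I_k|)/2$ if $k'<k$, and
$c_{ll'}\ge e^{-n}H(|I_l|)/2$ if $l<l'$. Composing the translations gives
\[
P*\delta_{\mathbf u_{kl}}\le\frac{C_n}{H(|I_k|)H(|I_l|)}\,P\le\frac{C_n}{c_{kl}}\,P,
\]
with $C_n$ independent of the times. Hence $\kappa=\sum_{k<l}c_{kl}\delta_{\mathbf u_{kl}}$ satisfies
$P*\kappa\le C'_nP$ with $C'_n=n^2C_n$. For the pair $(\psi,H)$, $\phi_n$ is the Fourier transform of
\[
e^{\epsilon\|\kappa\|}\sum_{j\ge0}\frac{(-\epsilon)^j}{j!}\,P*\kappa^{*j}
\;\ge\;e^{\epsilon\|\kappa\|}\big(2-e^{\epsilon C'_n}\big)P .
\]
This measure is nonnegative when $\epsilon C'_n\le\log2$.
\end{proof}

Finally, Theorem \ref{th:pair} has no analogue for interactions of three increments. The following
example is of a known type. The device is due to L\'evy \cite{Levy}, and Milne and Westcott \cite{MW93}
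discuss its multivariate and point process versions.

\begin{example}
Let $m=z_1z_2$, let $Q$ be the sum of all other monomials in $z_1,z_2$ of degree at most three,
including $1$, and put $B=Q-m/4$. Inequalities between polynomials are meant coefficientwise. The
identities
\begin{gather*}
m=z_1\cdot z_2,\qquad mz_1=1\cdot z_1^2z_2,\qquad mz_1^2=z_1^3\cdot z_2,\\
mz_1^3=z_1^2\cdot z_1^2z_2,\qquad mz_1^2z_2=z_1^3\cdot z_2^2,\qquad m^2=z_1^2\cdot z_2^2
\end{gather*}
and their mirror images give $mQ\le Q^2$ and $m^2\le Q^2$. Hence $B^2\ge Q^2/2$,
$B^3\ge(1-\frac34-\frac1{64})Q^3$ and $B+B^2/2\ge0$. All higher powers of $B$ are products of squares and
cubes, so $e^{B(z_1,z_2)-B(1,1)}$ is the generating function of a random vector $(N_1,N_2)$. This vector
is not infinitely divisible, since the coefficient of $m$ in $B$ is negative.

For $j=1,2$, place $N_j$ points independently and uniformly in $(j-1,j]$, and let $X_t$ count the points up
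to time $t$. Then (\ref{C}) holds, and for disjoint intervals
\[
\bE\,e^{i\sum_k\theta_kX(I_k)}=e^{B(z_1,z_2)-B(1,1)},\qquad
z_j=1+\sum_k\big|I_k\cap(j-1,j]\big|\,(e^{i\theta_k}-1).
\]
Since $B$ is cubic, this is a product of functions of at most three of the $\theta_k$. Yet the
increments of $X$ are not jointly infinitely divisible.
\end{example}

\appendix
\section{Appendix}

\subsection{Proof of the reweighting estimate}

We prove Lemma \ref{le:tilt} by removing one variable at a time. This is a standard method for weakly
coupled spin systems with complex weights (see Dobrushin \cite{Dobrushin} and Barvinok \cite{Barvinok}).
Note that $M\ge1$, because each $\hat w_k$ has total mass one.

For $S\subset\{1,\ldots,n\}$, call a family $h=(h_k)_{k\in S}$ of continuous functions on $D$ {\em small} if
\[
|h_k(\theta)|+\sum_{l\in S\setminus\{k\}}\|U_{kl}(\theta,\cdot)\|\le\varepsilon
\qquad\text{for }k\in S,\ \theta\in D .
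\]
Small families form a convex set. Let $Z_S(h)$ be the total mass of the complex measure
\[
\exp\Big\{\sum_{k\in S}h_k(\theta_k)+\sum_{k<l,\ k,l\in S}U_{kl}(\theta_k,\theta_l)\Big\}
\prod_{k\in S}\hat w_k(d\theta_k)
\]
on $D^S$, with $Z_\emptyset=1$. When $Z_S(h)\ne0$, let $\rho_k^h$ be the $k$th marginal divided by $Z_S(h)$.
We claim that, for small $h$,
\begin{equation}\label{claim}
Z_S(h)\ne0\quad\text{and}\quad\|\rho_k^h-\hat w_k\|\le16M^3\varepsilon\quad\text{for }k\in S .
\end{equation}
In particular $\|\rho_k^h\|\le2M$. Whenever (\ref{claim}) holds for $S$, and $h$ and $h+g$ are both small,
differentiation of $Z_S(h+sg)$ with respect to $s$ gives
\begin{equation}\label{ratio}
Z_S(h+g)=Z_S(h)\exp\Big\{\int_0^1\sum_{l\in S}\int g_l\,d\rho_l^{h+sg}\,ds\Big\}.
\end{equation}

We prove (\ref{claim}) by induction on $|S|$, the empty set being trivial. Fix $k\in S$, put
$S'=S\setminus\{k\}$, and let $h'$ be the restriction of $h$ to $S'$. For $\theta\in D$ set
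$g^\theta_l=U_{kl}(\theta,\cdot)$. Since $|g_l^\theta(\eta)|\le\|U_{lk}(\eta,\cdot)\|$, both $h'$ and
$h'+g^\theta$ are small for $S'$. By (\ref{ratio}) for $S'$, the unnormalized $k$th marginal is
\[
e^{h_k(\theta)}Z_{S'}(h'+g^\theta)\,\hat w_k(d\theta)=Z_{S'}(h')\,e^{\Gamma(\theta)}\,\hat w_k(d\theta),
\]
where
\[
|\Gamma(\theta)|\le|h_k(\theta)|+2M\sum_{l\in S'}\|U_{kl}(\theta,\cdot)\|\le2M\varepsilon\le\tfrac18 .
\]
Hence $|e^\Gamma-1|\le4M\varepsilon$, and $z=\int e^\Gamma d\hat w_k$ satisfies
$|z-1|\le4M^2\varepsilon\le1/4$. Thus $Z_S(h)=zZ_{S'}(h')\ne0$ and $|e^\Gamma/z-1|\le16M^2\varepsilon$. This
proves (\ref{claim}).

Now take $S=\{1,\ldots,n\}$, $h_k=U_k$ and $g_l=U_{0l}(\theta,\cdot)$. By (\ref{small}), $h$ and $h+g$ are
small. Fubini's theorem gives $\bE W=Z_S(h)$, which is nonzero and hence positive, and
$\bE[We^{i\theta\xi_0}]=e^{U_0(\theta)}Z_S(h+g)$. Replacing $\rho_l^{h+sg}$ by $\hat w_l$ in (\ref{ratio}) and
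using (\ref{claim}) gives (\ref{tilt}) with the stated bound on $R$. \qed

\subsection{A comparison of tails}

We prove Lemma \ref{le:tail} using two consequences of Sato \cite[Theorem 26.1]{Sato}. Let $\xi$ be
infinitely divisible. If its L\'evy measure is nonzero, there is $K>0$ such that
$\bP(|\xi|>x)\ge e^{-Kx\log x}$ for large $x$. If its L\'evy measure is carried by $[-\delta,\delta]$, then
$\bP(|\xi|>x)\le e^{-x\log x/(2\delta)}$ for large $x$.

Let $\{L_t\}$ be a L\'evy process with exponent $\Psi$ and put $F_t(x)=\bP(|L_t|>x)$. Suppose that
$(V_1,V_2)$ is independent of $L$ and has the characteristic function in the Lemma. Then $V_1+L_\alpha$ and
$V_2-L_\alpha$ are independent, and each has the law of $L_c$. Choose $r$ with
$\bP(|V_1|\le r,|V_2|\le r)\ge1/2$. We obtain
\begin{equation}\label{square}
F_\alpha(x+r)\le2F_c(x)^2,\qquad x>0 .
\end{equation}

Fix $K$ such that $F_\alpha(x)\ge e^{-Kx\log x}$ for large $x$, and take $0<\delta<1/(20K)$. Write $L=L'+L''$,
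where $L'$ is the compound Poisson process of jumps of modulus greater than $\delta$, and $L''$ is independent
of $L'$ and symmetric. For large $x$ we then have $\bP(|L''_c|>x/10)\le F_\alpha(x)$.

Let $\lambda$ be the jump rate of $L'$ and $N$ its number of jumps up to time $\alpha$. Changing the mean of the
Poisson number of jumps and applying H\"older's inequality gives
\[
\bP(|L'_c|>x)=\bE\big[e^{-(c-\alpha)\lambda}(c/\alpha)^N\ind(|L'_\alpha|>x)\big]
\le C\,\bP(|L'_\alpha|>x)^{0.9}.
\]
By symmetry $\bP(|L'_\alpha|>x)\le2F_\alpha(x)$. Hence $F_c(1.1x)\le C'F_\alpha(x)^{0.9}$ for large $x$.
Together with (\ref{square}) and $F_\alpha(x)\to0$, this gives an $x_0>1$ with $F_\alpha(x_0)<1$ and
\[
F_\alpha(1.2x)\le F_\alpha(x)^{1.5}\qquad\text{for }x\ge x_0 .
\]
Iterating, $-\log F_\alpha(1.2^kx_0)$ grows at least like a positive multiple of $1.5^k$. The lower bound on
$F_\alpha$ shows that it is $O(k\,1.2^k)$, a contradiction. \qed

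\end{document}
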